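\documentclass[10pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\noindent{\Large\textbf{An asymptotically sharp Feige inequality for $U$-statistics of fixed degree}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: We show that a non-negative $U$-statistic of degree $k$ in $n$ independent, identically distributed observations is less than $1+s/n$ times its (positive, finite) mean with probability at least $1/e-O_k(s^{-1/11})$, for $s\geq1$, whatever the kernel and the distribution. Neither the constant $1/e$ nor the scale $1/n$ can be improved.

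\section{Introduction}

This note asks how far beyond sums Feige's inequality extends. The inequality, conjectured in \cite{fei}, says that the sum $S_n$ of $n$ independent non-negative variables of mean one satisfies
\[
\PP(S_n<n+1)\geq 1/e .
\]
Egozcue and Fuentes Garc\'{\i}a \cite{ego} proved it for identically distributed variables with values in $\{0,x\}$. The general case was settled in \cite{fu} and \cite{nie}, using \cite{vla}. Ling \cite{lin} then proved Samuels' conjecture (see also \cite{han}; \cite{mil}), and \cite{chi} found the best bound at every threshold for identically distributed summands.

All these results concern sums of independent terms. In the setting of \cite{ego}, however, the threshold $n+1$ equals $\E S_{n+1}$, the mean of the same statistic with one more observation, and this makes sense for other statistics of a sample. Let $X_1,X_2,\dots$ be independent with common law $\pi$ on any measurable space. Let $h\geq0$ be a symmetric measurable function of $k$ variables with positive finite mean. For $n\geq k$, put
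\[
T=T_n=\sum_{I\subset[n],\ |I|=k}h(X_I),\qquad \mu=\E T,
\]
where $X_I=(X_i)_{i\in I}$. Examples are the number of coincidences in a sample and the number of copies of a fixed graph spanned by randomly sampled vertices. The terms are dependent and $h$ need not be monotone in any order. Markov's inequality only gives $\PP(T_n<\E T_{n+1})\geq k/(n+1)$.

We prove that the constant $1/e$ survives in this generality. Proposition \ref{p1} implies
\[
\PP(T_n<\E T_{n+j})\geq \exp\left(-1-Kj^{-1/11}\right)\qquad\text{for all } j\geq1,
\]
with $K$ depending only on $k$, because $\E T_{n+j}\geq(1+j/n)\mu$. So one extra observation gives a positive constant, and a bounded number of them gives any constant below $1/e$. We know of no earlier bound at this scale with the optimal constant for general kernels of degree $k\geq2$. Proposition \ref{p2} gives matching examples, and Proposition \ref{p3} is an application to partial Steiner systems. Throughout, $a\lesssim b$ means $a\leq cb$ with $c$ depending only on $k$.

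\begin{proposition}\label{p1}
For every $k\geq1$ there is a constant $K$ such that, for all $n\geq k$, all $\pi$ and $h$ as above, and all $s\geq1$,
\[
\PP\left(T<\Bigl(1+\frac sn\Bigr)\mu\right)\geq\exp\left(-\frac{n}{n+s}-Ks^{-1/11}\right).
\]
\end{proposition}

\begin{proof}
Put $t=(1+s/n)\mu$, $Y=t-T$ and $\eps=s^{-1/11}$. If $n<2k$, Markov's inequality gives the bound $s/(n+s)\geq e^{-2k/s}$. So let $n\geq2k$.

By Lemma \ref{split} in the Appendix, and since $\mu/n\leq t-\mu$, we can write $h=h'+h''$ with non-negative symmetric kernels whose statistics $T'$ and $T''$ satisfy
\[
\sqrt{\Var T'}+\E T''\leq K_1\bigl(\E|T-\mu|+t-\mu\bigr).
\]
Here $K_1\geq1$ depends only on $k$. We rescale $h$ so that the right side equals one. Then
\begin{equation}\label{norm}
\Var T'\leq1,\qquad \E T''\leq1,\qquad t-\mu\leq1,\qquad \mu/n\leq\eps^{11}.
\end{equation}
We have $\E Y_+\geq\max\{t-\mu,\frac12\E|T-\mu|\}$ and $Y_+\leq t-\mu+|T'-\E T'|+\E T''$. Hence
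\begin{equation}\label{mom}
\E Y_+\geq\frac1{3K_1},\qquad \E Y_+^2\leq9 .
\end{equation}
By the Cauchy--Schwarz inequality, $\PP(Y>0)\geq(9K_1)^{-2}$. This settles bounded $s$, so we may assume that $\eps$ is sufficiently small in terms of $k$.

\medskip
\emph{A potential.} Define
\[
w(y)=\min\{1,y_+/\eps\},\qquad W(y)=\int_0^y w(z)\,dz .
\]
The function $W$ is convex and non-negative, and $y_+-\eps/2\leq W(y)\leq y_+w(y)$. Let $\E_i$ and $\Cov_i$ denote expectation and covariance given $X_1,\dots,X_i$. Consider the martingales
\[
m_i=\E_iY,\qquad p_i=\E_iw(Y),\qquad C_i=\E_iW(Y),
\]
and put\footnote{Without the smoothing, $G_0\geq0$ is the limit of the bound of \cite[Theorem 1.2]{han} for sums whose terms have small means. This is the source of our choice of $G$.}
\[
G_i=C_i(1+\log p_i)-m_ip_i .
\]
Since $Y\leq t$, we have $C_i\leq tp_i$, and we set $G_i=0$ when $p_i=0$. Our aim is to show that
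\begin{equation}\label{goal}
-G_0\lesssim\eps .
\end{equation}
This suffices. Indeed, $C_0\geq1/(6K_1)$ by (\ref{mom}), so (\ref{goal}) gives, for a suitable $K$,
\[
\log\PP(T<t)\geq\log p_0\geq-1+\frac{(t-\mu)p_0}{C_0}-K\eps\geq-\frac\mu t-K\eps .
\]

\medskip
\emph{Stopping.} Let $D_i=\sum_{I\ni i}h(X_I)$. By symmetry, $\E_iD_j$ has the same value $\delta_i$ for all $j>i$. The sequence $\delta_0,\dots,\delta_{n-1}$ is a non-negative martingale with $\delta_0=k\mu/n$. Let $\nu$ be the first $i<n$ with $\delta_i>\eps^9$. Let $\tau$ be the first $i<n$ with $\delta_i>\eps^9$ or $p_i<\eps^3$. Each is set to $n$ if there is no such $i$. Doob's inequality and (\ref{norm}) give
\begin{equation}\label{doob}
\PP(\nu<n)\leq k\eps^2 .
\end{equation}

Since $C_\tau\geq(m_\tau)_+-\eps/2$, we have $-G_\tau\leq\eps/2+C_\tau\log(1/p_\tau)$. If $\tau=n$, the last term equals $\frac\eps2p_n^2\log(1/p_n)\leq\eps/2$. On the event $\tau<n$ we use $C_\tau^2\leq p_\tau\E_\tau Y_+^2$, which together with (\ref{mom}) gives
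\[
\E\bigl[C_\tau\log(1/p_\tau);\tau<n\bigr]\leq3\,\E\bigl[p_\tau\log^2p_\tau;\tau<n\bigr]^{1/2}
\leq3\bigl(\eps^3\log^2(\eps^3)+\PP(\nu<n)\bigr)^{1/2}\lesssim\eps .
\]
Thus $-\E G_\tau\lesssim\eps$, and it remains to prove that $\E G_\tau-G_0\lesssim\eps$.

\medskip
\emph{One step.} Let $D_i^x$ be $D_i$ with $X_i$ replaced by $x$, and put $\xi_i^x=D_i-D_i^x$. When $X_i=x$, the three martingales take at time $i$ the values
\[
m_i^x=\E_{i-1}(Y+\xi_i^x),\qquad p_i^x=\E_{i-1}w(Y+\xi_i^x),\qquad C_i^x=\E_{i-1}W(Y+\xi_i^x).
\]
As $\xi_i^x\leq D_i$, and $w$ is non-decreasing with Lipschitz constant $1/\eps$,
\begin{equation}\label{up}
p_i^x-p_{i-1}\leq\delta_{i-1}/\eps .
\end{equation}
Define $u_i^x=1-p_i^x/p_{i-1}$ if $\tau\geq i$, and $u_i^x=0$ otherwise. For fixed $x$, this is a function of $X_1,\dots,X_{i-1}$. Put also $v_i=p_i-p_{i-1}$, so that $\sum_i\E v_i^2\leq1$. All integrals below are with respect to $\pi(dx)$. We have
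\begin{equation}\label{u}
-\eps^5\leq u_i^x\leq1,\qquad\int u_i^x=0,\qquad\sum_i\E\int(u_i^x)^2\leq\eps^{-6}.
\end{equation}

On the event $\tau\geq i$, the inequality $\log z\leq z-1$ yields
\[
\E_{i-1}G_i-G_{i-1}=\E_{i-1}\left[C_i\log\frac{p_i}{p_{i-1}}-m_iv_i\right]
\leq-\int u_i^x\bigl(C_i^x-p_{i-1}m_i^x\bigr).
\]
Let $\beta_i^x=W(Y+\xi_i^x)-W(Y)-w(Y)\xi_i^x$, which is non-negative by convexity. Up to terms that do not depend on $x$, the quantity $C_i^x-p_{i-1}m_i^x$ equals $\E_{i-1}\beta_i^x-\Cov_{i-1}(D_i^x,w(Y))$. Summing over $i$ and using (\ref{u}), we obtain
\begin{equation}\label{drift}
\E G_\tau-G_0\leq\eps^5\sum_i\E\int\beta_i^x+\sum_i\E\int u_i^x\Cov_{i-1}\bigl(D_i^x,w(Y)\bigr).
\end{equation}

From now on, one or two primes indicate that $h$ is replaced by $h'$ or $h''$. As a function of $\xi_i^x$, the remainder $\beta_i^x$ is $1$-Lipschitz and at most $(\xi_i^x)^2/(2\eps)$. Therefore
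\[
\beta_i^x\leq({\xi'}_i^x)^2/(2\eps)+|{\xi''}_i^x| .
\]
By Lemma \ref{var} and (\ref{norm}), the first term of (\ref{drift}) is at most $\eps^5(k/\eps+2k)\lesssim\eps$.

\medskip
\emph{Large increments.} Fix a $k$-set $I\ni i$. Delete from $T$ every term that involves an index $j\in I$ with $j\geq i$, and call the resulting value of $Y$ by the name $\widetilde Y$. Then $w(Y)\leq w(\widetilde Y)$ and $\E_{i-1}w(\widetilde Y)\leq p_{i-1}+k\delta_{i-1}/\eps$. Moreover, $\widetilde Y$ is independent of $X_I$ given $X_1,\dots,X_{i-1}$. Apply this to each term of $D$, where $D$ is either ${D'}_i^x$ or ${D''}_i^x$. On the event $\tau\geq i$ we get
\[
-\E_{i-1}D\leq\Cov_{i-1}(D,w(Y))\leq k\eps^8\,\E_{i-1}D ,
\]
the lower bound being a consequence of $D\geq0$ and $0\leq w\leq1$. Hence, by (\ref{u}),
\begin{equation}\label{harris}
u_i^x\Cov_{i-1}(D,w(Y))\leq k\eps^5\,\E_{i-1}D .
\end{equation}
So the kernel $h''$ contributes at most $k^2\eps^5\E T''\lesssim\eps$ to the second term of (\ref{drift}).

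For the kernel $h'$, put $d_i^x=\E_{i-1}{D'}_i^x$, $d_i=\E_iD_i'$ and $A_j=\E_jB_j$, where
\begin{equation}\label{B}
B_j=\sum_{I\ni j}\ \sum_{i\in I\setminus\{j\}}\int h'(X_{I\setminus\{i\}},x).
\end{equation}
The means of $d_j$ and $A_j$ are at most $k^2\eps^{11}\leq\eps^4/2$. A variable $Z$ with $\E Z\leq\eps^4/2$ satisfies $Z\leq2(Z-\E Z)$ whenever $Z>\eps^4$. Thus Lemma \ref{var} gives
\begin{equation}\label{tail}
\sum_j\E\bigl[d_j^2;d_j>\eps^4\bigr]+\sum_j\E\bigl[A_j^2;A_j>\eps^4\bigr]\leq4\sum_j\bigl(\Var D_j'+\Var B_j\bigr)\lesssim1 .
\end{equation}
By (\ref{harris}) and (\ref{tail}), the values of $x$ with $d_i^x>\eps^4$ contribute at most $k\eps^5\sum_i\E[d_i;d_i>\eps^4]\lesssim\eps$.

\medskip
\emph{Small increments.} What is left of (\ref{drift}) is
\[
R=\sum_i\E\int\one_{\{d_i^x\leq\eps^4\}}\,u_i^x\Cov_{i-1}\bigl({D'}_i^x,w(Y)\bigr).
\]
Here (\ref{harris}) is too weak, since $\E T'$ can be arbitrarily large. For $i<j$, let
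\[
M_{ij}^x=\E_j\sum_{I\supset\{i,j\}}h'(X_{I\setminus\{i\}},x)\geq0 .
\]
The variable ${D'}_i^x$ does not involve $X_i$, and $\E_j{D'}_i^x-M_{ij}^x$ does not involve $X_j$. By orthogonality of martingale increments,
\[
\Cov_{i-1}\bigl({D'}_i^x,w(Y)\bigr)=\sum_{j>i}\E_{i-1}\bigl[M_{ij}^xv_j\bigr].
\]
Directly from the definitions,
\begin{equation}\label{schur}
\sum_{j>i}\E_{i-1}M_{ij}^x\leq kd_i^x,\qquad\sum_{i<j}\int M_{ij}^x\leq A_j .
\end{equation}
We claim that
\[
u_i^xv_j\leq\eps^3(u_i^x)^2+\one_{\{A_j\leq\eps^4\}}\,\eps^{-3}v_j^2
+\one_{\{A_j>\eps^4\}}\bigl(\eps^5+|v_j|\one_{\{\nu<j\}}\bigr).
\]
If $A_j\leq\eps^4$, this follows from the inequality of arithmetic and geometric means. Suppose that $A_j>\eps^4$. If $u_i^x<0$, then $u_i^xv_j\leq\eps^5$ by (\ref{u}). If $u_i^x\geq0$, then $u_i^xv_j\leq(v_j)_+$, and by (\ref{up}) this is at most $\eps^8$ unless $\nu<j$. This proves the claim.

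Multiply the claim by $\one_{\{d_i^x\leq\eps^4\}}M_{ij}^x$, integrate, and sum over $i<j$. By (\ref{schur}) and (\ref{u}),
\[
R\leq k\eps+\eps+\eps^5\sum_j\E\bigl[A_j;A_j>\eps^4\bigr]+\sum_j\E\bigl[A_j|v_j|;A_j>\eps^4,\ \nu<j\bigr].
\]
The third term is $\lesssim\eps$ by (\ref{tail}). So is the fourth, by the Cauchy--Schwarz inequality and (\ref{tail}), because (\ref{doob}) gives
\[
\sum_j\E\bigl[v_j^2;\nu<j\bigr]=\E(p_n-p_\nu)^2\leq\PP(\nu<n)\leq k\eps^2 .
\]
Hence $\E G_\tau-G_0\lesssim\eps$, which proves (\ref{goal}).
\end{proof}

Two-point laws show how little room is left. Let $f_k(n,s)$ be the infimum of $\PP(T<(1+s/n)\mu)$ over all $\pi$ and all kernels $h$ of degree $k$ as above.

\begin{proposition}\label{p2}
Let $n\geq k\geq1$ and $s>0$. Then:
\begin{enumerate}[(i)]
\item $f_k(n,s)\leq\exp(-n/(n+s))$;
\item $f_k(n,s)\leq1-e^{-s/k}$;
\item if $s<k-\frac12$, then $f_k(n,s)<1/e$ for all sufficiently large $n$.
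\end{enumerate}
\end{proposition}

\begin{proof}
Write $t=(1+s/n)\mu$. For (i), take $h=x_1+\dots+x_k$, and let $X_i\in\{0,n+s\}$ have mean one, as in \cite{ego}. Then $T$ is a multiple of $S_n$, and $\PP(T<t)=(1-\frac1{n+s})^n$.

For (ii), take $h=x_1\cdots x_k$ and Bernoulli variables of parameter $p$, where $p^k=n/(n+s)$. Then $t=\binom nk$, so $\PP(T<t)=1-(1+s/n)^{-n/k}\leq1-e^{-s/k}$.

For (iii), take Bernoulli variables of parameter $p$, and let $h$ be the indicator that exactly one argument equals one. For large $n$ we can choose $p\leq2/n$ with $np(1-p)^{k-1}=n/(n+s)$. Then
\[
np=1+\frac{k-1-s}{n}+O(n^{-2}),\qquad t=\binom{n-1}{k-1},\qquad T=N\binom{n-N}{k-1},
\]
where $N$ is the number of ones. The last expression equals $t$ at $N=1$ and is non-decreasing for $1\leq N\leq n/k$. Since $\E N^2$ is bounded, $\PP(N>n/k)=O(n^{-2})$. Therefore
\[
\PP(T<t)=(1-p)^n+O(n^{-2})=\frac1e\left(1-\frac{k-\frac12-s}{n}\right)+O(n^{-2}).\qedhere
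\]
\end{proof}

Thus, for fixed $k$, we have $f_k(n,s)\to1/e$ whenever $s\to\infty$ and $s=o(n)$, while $f_k(n,s)\to0$ whenever $s\to0$. Part (ii) also shows that $K$ must depend on $k$. We have not optimized the exponent $1/11$, and for $k\geq2$ we do not know whether some bounded $s$ gives $1/e$ with no error term.

Our last result concerns packings. Call a family of $n$-sets a \emph{partial Steiner system of strength $k$} if no $k$-set lies in two of its members. For $k=1$ this is a matching, and the duality argument below extends the one used for matchings in \cite{alo}.

\begin{proposition}\label{p3}
Fix $n>k\geq1$, $s\geq1$ and $0<\gamma<1$. Put $x=n/(n+s)$ and $q=\exp(-x-Ks^{-1/11})$, with $K$ from Proposition \ref{p1}. If $v$ is sufficiently large, every $n$-uniform hypergraph with $v$ vertices and at least $(1-q+\gamma)\binom vn$ edges contains a partial Steiner system of strength $k$ that covers at least $(x-\gamma)\binom vk$ of the $k$-sets.

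Conversely, as $v\to\infty$ there are $n$-uniform hypergraphs with at least $(1-e^{-x}-o(1))\binom vn$ edges in which no such system covers more than $x\binom vk$ of the $k$-sets.
\end{proposition}

\begin{proof}
Consider weights $0\leq y_F\leq4/\gamma^2$ on the edges $F$, with $\sum_{F\supset J}y_F\leq\binom{v-k}{n-k}$ for every $k$-set $J$. We claim that their sum can be made at least $(1-\gamma/2)x\binom vn$. If not, linear programming duality gives numbers $h(J)\geq0$ and $z_F\geq0$ such that $\sum_{J\subset F}h(J)+z_F\geq1$ for every edge $F$, and
\[
\binom nk\binom vk^{-1}\sum_Jh(J)+\frac4{\gamma^2}\binom vn^{-1}\sum_Fz_F<(1-\gamma/2)x .
\]
Let the $X_i$ be uniform random vertices, and set $h=0$ on tuples with a repeated entry. Then $\mu<(1-\gamma/2)x$, so Proposition \ref{p1} gives $\PP(T<1-\gamma/2)\geq q$ (this is trivial if $\mu=0$). On the other hand, at most $\frac\gamma2\binom vn$ edges have $z_F>\gamma/2$, and $T\geq1-\gamma/2$ whenever the sample forms any other edge. Hence $\PP(T\geq1-\gamma/2)\geq1-q+\gamma/2-o(1)$, a contradiction for large $v$.

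We now use Kahn's form of the Frankl--R\"odl--Pippenger theorem \cite{kah}. It states that for all $r$ and $\eta>0$ there is $\alpha>0$ with the following property: if an $r$-uniform hypergraph has a fractional matching in which the edges through any two distinct vertices have total weight at most $\alpha$, then it has a matching of size at least $1-\eta$ times the total weight.

Take the $k$-sets as vertices. For each $F$, take the family of its $k$-subsets as an edge, with weight $y_F/\binom{v-k}{n-k}$. This is a fractional matching of total weight at least $(1-\gamma/2)x\binom vk/\binom nk$. The edges through two distinct $k$-sets have weight at most $4n/(\gamma^2(v-k))$, which tends to zero. The theorem with $\eta=\gamma/2$ gives the first statement.

For the converse, take all $n$-sets that meet a fixed set $V_0$ of $\lfloor v/(n+s)\rfloor$ vertices. Their density tends to $1-(1-\frac1{n+s})^n\geq1-e^{-x}$. Each vertex of $V_0$ lies in at most $\binom{v-1}{k-1}/\binom{n-1}{k-1}$ members of a partial Steiner system. So the proportion of covered $k$-sets is at most $n|V_0|/v\leq x$.
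\end{proof}

In particular, on sufficiently many vertices, any fixed density above $1-1/e$ forces a partial Steiner system that misses only a proportion $O(1/n)$ of the $k$-sets. The implied constant depends on $k$ and the density. No fixed density below $1-1/e$ has this property.

\section*{Acknowledgements}

The idea of following $\PP(T<t)$ together with $\E(t-T)_+$ comes from the version of Ling's argument in \cite{han} and its exposition in \cite{mil}. Inequality (\ref{harris}) is a substitute for Harris's correlation inequality, and (\ref{schur}) is used as in Schur's test. Lemma \ref{four} is a case of a known square function inequality that goes back to Bourgain. Decompositions like that of Lemma \ref{split} go back to Johnson and Schechtman \cite{joh} for sums, and versions for $U$-statistics have been studied by Rzeszut; see \cite{gin} for related moment bounds. We need both parts to have non-negative kernels, so we give a full proof.

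\section*{Appendix}

Let $h'$ be a symmetric square-integrable kernel of degree $k$, with statistic $T'$. Write $h'_j$ for the function of $j$ variables obtained by integrating out the other $k-j$. Hoeffding's decomposition is
\[
T'-\E T'=\sum_{1\leq|J|\leq k}L_J,\qquad
L_J=\binom{n-|J|}{k-|J|}\sum_{J'\subset J}(-1)^{|J\setminus J'|}h'_{|J'|}(X_{J'}).
\]
Each $L_J$ has integral zero in each of its variables, so the terms are orthogonal.

\begin{lemma}\label{var}
In the notation of the proof of Proposition \ref{p1},
\[
\sum_i\E\int({\xi'}_i^x)^2\leq2k\Var T',\qquad\sum_j\Var D_j'\leq2k\Var T',\qquad\sum_j\Var B_j\leq2k^3\Var T' .
\]
\end{lemma}

\begin{proof}
The variable ${\xi'}_i^x$ is the difference between $T'$ and its value when $X_i$ is replaced by $x$. So the first sum equals $2\sum_J|J|\,\E L_J^2$.

The component of $D_j'$ indexed by $J\neq\emptyset$ is $L_J$ if $j\in J$, and $\frac{k-|J|}{n-|J|}L_J$ otherwise. This fraction is at most $k/n$. So the second sum is at most $(k+k^2/n)\Var T'$.

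Finally, by (\ref{B}), the component of $B_j$ indexed by $J$ is $(k-|J\cup\{j\}|)_+$ times that of $D_j'$.
\end{proof}

\begin{lemma}\label{four}
If $h'$ is bounded, then $\E(T'-\E T')^4\leq25^k\,\E\bigl(\sum_JL_J^2\bigr)^2$.
\end{lemma}

\begin{proof}
For a fixed vector $a$ and a bounded centered random vector $\zeta$ in a Euclidean space,
\[
\E|a+\zeta|^4=|a|^4+2|a|^2\E|\zeta|^2+\E\bigl(2\langle a,\zeta\rangle+|\zeta|^2\bigr)^2\leq\E\bigl(|a|^2+5|\zeta|^2\bigr)^2 .
\]
Let $P_i$ denote integration in $X_i$ alone. It follows that replacing a vector-valued function $F$ of the sample by $(P_iF,\sqrt5\,(F-P_iF))$ does not decrease $\E|F|^4$. Start from $T'-\E T'$ and do this for $i=1,\dots,n$. The non-zero coordinates of the final vector are $5^{|J|/2}L_J$.
\end{proof}

\begin{lemma}\label{split}
Let $n\geq2k$. There are symmetric kernels $h',h''\geq0$, with $h=h'+h''$ and $h'$ square-integrable, such that
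\[
\sqrt{\Var T'}+\E T''\lesssim\E|T-\mu|+\mu/n .
\]
\end{lemma}

\begin{proof}
For $\rho>0$, let $\phi(\rho)$ be the minimum of
\[
\frac{\Var T'}{2\rho}+\E T''
\]
over all symmetric $h'\in L^2(\pi^k)$ with $0\leq h'\leq h$, where $h''=h-h'$. The functional is convex and continuous on a closed convex set. Its sublevel sets are bounded, since $\Var h'\leq\Var T'$ and $0\leq\E h'\leq\E h$. So the minimum is attained. Clearly $\phi(\rho)\leq\mu$ and $\phi(\rho)\geq\phi(\rho/2)/2$.

Let $\rho$ be the first of the numbers $\mu/n,\,2\mu/n,\,4\mu/n,\dots$ with $\phi(\rho)\leq\rho$, and fix a minimizer $h'$. Then
\[
\Var T'\leq2\rho^2,\qquad\E T''\leq\rho .
\]
If $\rho=\mu/n$, we are done. Otherwise $\phi(\rho)>\rho/4$, and it suffices to show that $\rho\lesssim\E|T-\mu|$.

Put $L=T'-\E T'$ and $\Gamma=\E[L\mid X_1,\dots,X_k]$. The derivative of the functional in a symmetric direction $g$ is $\binom nk\E[g(\Gamma/\rho-1)]$. The directions $-h'\one_{\{\Gamma>\rho\}}$ and $\min\{h'',1\}\one_{\{\Gamma<\rho\}}$ are admissible. Hence, almost everywhere,
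\begin{equation}\label{opt}
\Gamma\leq\rho\ \text{ where }h'>0,\qquad\Gamma\geq\rho\ \text{ where }h''>0 .
\end{equation}
The second condition gives
\begin{equation}\label{cov}
\E[(T-\mu)L]=\Var T'+\binom nk\E[h''\Gamma]\geq\Var T'+\rho\,\E T''\geq\rho\,\phi(\rho)>\rho^2/4 .
\end{equation}

We use the first condition to bound the moments of $L$. Let $Z$ be the sum of the terms of $T'$ whose index set meets $[k]$. Then $\Gamma=\E[Z\mid X_1,\dots,X_k]-\E Z$, and $\E Z\leq k^2\mu/n\leq k^2\rho$. For $1\leq j\leq k$, keep only the index sets whose intersection with $[k]$ is $[j]$. By (\ref{opt}),
\[
\binom{n-k}{k-j}h_j'(x_1,\dots,x_j)\leq(k^2+1)\rho
\]
for almost all $(x_1,\dots,x_k)$ with $h'(x_1,\dots,x_k)>0$. If $h_j'(x_1,\dots,x_j)>0$, such extensions have positive measure, so the bound holds almost everywhere. Together with $h_0'\leq\mu/\binom nk$, this gives
\[
h_j'\lesssim\rho\,n^{\max\{j,1\}-k}\qquad(0\leq j\leq k).
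\]
In particular, $h'$ is bounded.

Let $|I|\leq k$. The formula for $L_J$ now shows that $|L_J|\lesssim\rho$, and that
\[
\E\bigl[\,|L_J|\,\big|\,X_I\bigr]\lesssim\rho\,n^{|J\cap I|-|J|}\qquad\text{if }J\cap I\neq\emptyset .
\]
There are at most $2^kn^{j-i}$ sets $J$ with $|J|=j$ and $|J\cap I|=i$. The sets $J$ disjoint from $I$ satisfy $\sum_J\E L_J^2\leq2\rho^2$. Therefore
\begin{equation}\label{cond}
\sum_J\E\bigl[L_J^2\mid X_I\bigr]\lesssim\rho^2 .
\end{equation}
Multiplying by $L_I^2$, taking expectations and summing over $I$, we get $\E(\sum_JL_J^2)^2\lesssim\rho^4$. By Lemma \ref{four}, $\E|L|^3\lesssim\rho^3$.

Given $X_I$, the terms $L_J$ with the same intersection $J\cap I$ are orthogonal, and there are at most $2^k$ intersections. So (\ref{cond}) also gives $\E[L^2\mid X_I]\lesssim\rho^2$, and hence $\E[T''L^2]\lesssim\rho^2\,\E T''\leq\rho^3$.

Since $|T-\mu|\leq|L|+T''+\E T''$, we conclude that $\E[|T-\mu|L^2]\lesssim\rho^3$. Finally, by (\ref{cov}) and the Cauchy--Schwarz inequality,
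\[
\frac{\rho^4}{16}\leq\E|T-\mu|\cdot\E\bigl[|T-\mu|L^2\bigr]\lesssim\rho^3\,\E|T-\mu| .\qedhere
\]
\end{proof}

\end{document}
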